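# A Direct Proof of the Goal-Probability Bounds in Probabilistic Plan Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan recognizer that counts weighted models can stop early if it can bound the weight of the hypotheses it has not generated. Kabanza, Filion, Benaskeur and Irandoust used this principle to obtain lower and upper bounds on goal probabilities. They sketched a proof by induction over the observations, followed by two extremal arguments. This paper gives a complete proof that needs neither. Once the agent's goals are fixed, the descendants of a hypothesis are disjoint events contained in a single event, and the bounds follow by summing over the goals. The proof uses the original geometric goal priors and allows arbitrary rule probabilities. It covers the original uniform choice among pending actions, and any other choice model in which extra options never make a given action more likely. An example shows that the bounds can fail without this last condition.

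## 1 Introduction

Plan recognition is the task of working out what an agent is trying to achieve from the actions it performs. In the execution model of [Goldman *et al.*, 1999], the agent adopts some goals, selects plans for them from a library, and interleaves their actions at random. Recognizers such as PHATT [Geib and Goldman, 2009] and YAPPR [Geib *et al.*, 2008] invert this model by listing and weighing all the hypotheses that explain the observations.

Because this list grows very quickly, the DOPLAR algorithm [Kabanza *et al.*, 2013] generates only part of it and returns an interval for each goal probability. The main result of that paper, its Theorems 1 and 2, says that the interval contains the exact value. It rests on a lemma that bounds the total weight of the descendants of a hypothesis.

The published sketch of the lemma proceeds one observation at a time. It separates the children that continue a plan from those that begin one, asserts an estimate for each kind, and appeals to induction. Each theorem is then justified by describing an extreme case of a ratio. We know of no other proof. Later work has pursued other ways of building hypotheses [Mirsky and Gal, 2016] and of estimating their likelihoods [Zhang *et al.*, 2026].

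In this paper, we group the descendants of a hypothesis by the goals they add. Each group is bounded by one inclusion of events, however many observations remain, and the bound is a term of the product that appears in the lemma. This removes the induction and the case distinction. Both theorems then come from a single inequality, applied to a set and to its complement. The proof holds under the original default distributions, and more generally for geometric goal priors, any rule probabilities, and any *regular* interleaving model (Section 2.2). Under the same assumptions, it also gives a bound that does not grow with the number of remaining observations.

The model and the three main statements belong to the authors cited above. Passing from a bound on unexplored weight to a posterior interval is standard in search-based inference [Horvitz *et al.*, 1989; Henrion, 1991; Poole, 1993], and we claim no novelty for that step. Henrion, in particular, bounds the total weight of the extensions of a partial diagnosis. Our contribution is the proof of the lemma, along with the corollary and the counterexample.

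Sections 2 to 4 recall the model. Section 5 contains the proof. Section 6 examines the assumptions.

## 2 Plan Library

As in [Kabanza *et al.*, 2013], plans come from a partially ordered grammar, used without parameters or preconditions.

### 2.1 Syntax

**Definition 1.** *A plan library consists of finite sets $A$ of actions, $G$ of goals, $I\subseteq G$ of intendable goals, and $R$ of rules. A rule $g\to[\beta,C]$ decomposes a goal $g$ into a string $\beta$ over $A\cup G$, whose positions are partially ordered by $C$.*

Applying rules repeatedly to a goal produces a *derivation tree*, in which nodes inherit the ordering constraints of their ancestors. The *frontier* of a tree consists of its action leaves and its undecomposed goals. We write $First(g)$ for the actions with which a plan for $g$ can begin.

### 2.2 Interpretation

Let $\Gamma$ be a finite multiset of intendable goals, with the instances of each goal numbered $1,2,\dots$. An agent with goals $\Gamma$ behaves as follows.

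First, it grows a complete derivation tree for each instance. At every goal node it draws a rule $r$ independently, with probability $P(r\mid lhs(r))$, where $lhs(r)$ is the goal being decomposed.

It then executes action leaves one at a time. The *pending set* $S$ consists of the unexecuted action leaves whose predecessors have all been executed, and the agent picks $x\in S$ with probability $P(x\mid S)$. Two leaves with the same label count as different choices. We write $\Pr_\Gamma$ for probabilities in this experiment.[^1]

The *interleaving model* $P(x\mid S)$ is *regular* if

$$P(x\mid S')\le P(x\mid S)\qquad\text{whenever } x\in S\subseteq S'. \tag{1}$$

This is the regularity condition of random choice theory [Block and Marschak, 1960]. The uniform model $P(x\mid S)=1/|S|$ assumed by Kabanza *et al.* is regular. So is any model that chooses in proportion to fixed positive weights.

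[^1]: Recursive libraries are allowed. Trees may then be infinite, and the agent stops if its pending set is empty or infinite. All sums below are countable and have nonnegative terms. Lemma 1, applied to the empty hypothesis and to each prefix of the observations, shows that the sums in the theorems are finite.

## 3 Generating Hypotheses

Fix the observations $\sigma=\sigma_1\dots\sigma_n$, which we index from 1. A *hypothesis* $h$ at level $i$ is a finite partial derivation forest, together with leaves $x_1,\dots,x_i$ that are labelled $\sigma_1,\dots,\sigma_i$ and can be executed in that order. Its roots form a multiset $roots(h)$ of intendable goals. Instances of the same goal are numbered in the order in which they first act.

The forest is minimal, in two respects:

- Every tree contains some $x_k$.
- Goals are decomposed just enough to determine the pending sets. Before each $x_k$, frontier goals with no unexecuted predecessor on the frontier are decomposed until none is left. No other goal is decomposed.

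The pending set from which $x_k$ is chosen is therefore the same in every completion of the forest. We denote it by $S_k(h)$. It includes leaves of trees whose first action comes after step $k$.

Hypotheses form a tree, rooted at the empty hypothesis. A child at level $k$ keeps the rules and executed leaves of its parent. It explains $\sigma_k$ either within an existing derivation tree, or by adding one new tree whose root $g\in I$ satisfies $\sigma_k\in First(g)$.

We write $H_\sigma$ for the set of hypotheses at level $n$, and $DH(h)$ for the descendants of $h$ in $H_\sigma$. If $h\in H_\sigma$, then $DH(h)=\{h\}$.

## 4 Weighing Hypotheses

Each intendable goal $g$ has a geometric prior on its number of instances, with parameter $P(g)\in[0,1)$. Put $K=\prod_{g\in I}(1-P(g))$. For a multiset $M$ of goals, put $\pi(M)=\prod_{g\in M}P(g)$. Products over roots and rules always count multiplicities.

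The weight of a hypothesis $h$ at level $i$ is

$$w(h)=K\,\pi(roots(h))\,\ell(h),\qquad
\ell(h)=\prod_{r\in rules(h)}P(r\mid lhs(r))\ \prod_{k=1}^{i}P(x_k\mid S_k(h)). \tag{2}$$

This is the quantity $P(h\wedge\sigma_1\dots\sigma_i)$ given by Equation (3) of [Kabanza *et al.*, 2013].

Write $w(X)$ for the total weight of a set $X$ of hypotheses, and let $H_g=\{h\in H_\sigma : g\in roots(h)\}$. Provided that $w(H_\sigma)>0$, the posterior probability of $g$ is defined by

$$P(g\mid\sigma)=\frac{w(H_g)}{w(H_\sigma)}. \tag{3}$$

## 5 Bounding Goal Probabilities

For a hypothesis $h$ at level $i$, DOPLAR estimates the weight of $DH(h)$ by

$$ub(h)=w(h)\prod_{k=i+1}^{n}\Bigl(1+\sum_{g\in I\,:\,\sigma_k\in First(g)}P(g)\Bigr). \tag{4}$$

The lemma and the two theorems below carry the same numbers as in the original paper.

**Lemma 1.** *If the interleaving model is regular, then $w(DH(h))\le ub(h)$ for every hypothesis $h$.*

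*Proof.* For any hypothesis $h$ and an agent with goals $\Gamma\supseteq roots(h)$, let $E_h$ be the event that the agent follows $h$. That is, it draws the rules of $h$ at the corresponding nodes and begins by executing $x_1,\dots,x_i$. Then

$$\Pr\nolimits_\Gamma(E_h)\le\ell(h),\qquad\text{with equality if }\Gamma=roots(h). \tag{5}$$

Indeed, the first product in $\ell(h)$ is the probability of drawing these rules. Given any complete forest containing them, the pending set after $x_1,\dots,x_{k-1}$ is $S_k(h)$ together with the pending leaves of the additional trees, if there are any. So (5) follows from (1).

Now fix a multiset $M$ of added goals. Let $\Gamma=roots(h)+M$, and let $D_M$ be the set of hypotheses in $DH(h)$ whose roots are $\Gamma$. The events $E_d$, for $d\in D_M$, are contained in $E_h$, because $d$ extends $h$. They are disjoint, because the agent's forest and its first $n$ executed leaves determine $d$. Hence

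$$\sum_{d\in D_M}\ell(d)\;=\;\sum_{d\in D_M}\Pr\nolimits_\Gamma(E_d)\;\le\;\Pr\nolimits_\Gamma(E_h)\;\le\;\ell(h). \tag{6}$$

Multiplying by $K\pi(\Gamma)$ gives $w(D_M)\le w(h)\,\pi(M)$.

If $D_M$ is nonempty, then $M$ arises by selecting, for each $k>i$, either nothing or one goal $g\in I$ with $\sigma_k\in First(g)$. These selections index the terms of the expanded product in (4), and a selection that gives $M$ has the term $\pi(M)$. Different multisets need different selections, so summing over $M$ proves the lemma. ∎

A *working set* $F$ is the set of generated but unexpanded hypotheses at some stage of an exploration of the hypothesis tree. Thus every member of $H_\sigma$ lies in $DH(h)$ for exactly one $h\in F$. Let $T(F)=F\cap H_\sigma$ and $NT(F)=F\setminus H_\sigma$.

**Theorem 1.** *Suppose that the interleaving model is regular and $w(H_\sigma)>0$. For every working set $F$ and goal $g$,*

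$$P(g\mid\sigma)\ \ge\ \frac{w(T(F)\cap H_g)}{\sum_{h\in F}ub(h)}. \tag{7}$$

*Proof.* Call the denominator $Z$. By Lemma 1, $w(H_\sigma)=\sum_{h\in F}w(DH(h))\le Z$. Therefore every $X\subseteq H_\sigma$ satisfies

$$\frac{w(X)}{w(H_\sigma)}\ \ge\ \frac{w(T(F)\cap X)}{Z}. \tag{8}$$

Take $X=H_g$. ∎

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$P(g\mid\sigma)\ \le\ \frac{w(T(F)\cap H_g)+\sum_{h\in NT(F)}ub(h)}{\sum_{h\in F}ub(h)}. \tag{9}$$

*Proof.* Taking $X=H_\sigma\setminus H_g$ in (8) gives $P(g\mid\sigma)\le\bigl(Z-w(T(F)\setminus H_g)\bigr)/Z$. This is (9), since $ub=w$ on $T(F)$. ∎

This completes the proof of the original result. The argument counts each multiset $M$ once, whereas the product in (4) may count it many times. This gives a sharper estimate with no further work.

**Corollary 1.** *Under their stated assumptions, Lemma 1 and Theorems 1 and 2 remain true when $ub(h)$ is replaced by $\min\{ub(h),\,w(h)/K\}$. The resulting interval is contained in the original one.*

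*Proof.* The sum of $\pi(M)$ over all finite multisets of intendable goals is $\prod_{g\in I}(1-P(g))^{-1}=1/K$. So $w(D_M)\le w(h)\pi(M)$ gives $w(DH(h))\le w(h)/K$. The new estimate still equals $w$ on $T(F)$, so the proofs of the theorems apply. The endpoints of the interval are $w(T(F)\cap H_g)/Z$ and $1-w(T(F)\setminus H_g)/Z$, and $Z$ has not increased. ∎

For example, suppose that there is one intendable goal, with $P(g)=1/2$, and that it could begin at each of ten remaining observations. Equation (4) multiplies $w(h)$ by $(3/2)^{10}>57$, while the corollary multiplies it by 2.

## 6 Examining the Assumptions

### 6.1 Interleaving Models

Kabanza *et al.* mention that their default distributions could be replaced by learned ones. Section 5 shows that any rule probabilities are safe. For arbitrary interleaving models, however, the bounds are false.

Take three intendable goals, each with $P(g)=1/2$ and a single rule:

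- $g_1$ requires $a$ and then $b$;
- $g_2$ requires $a$ and $c$, in either order;
- $g_3$ requires $b$.

Let all choices be uniform, except that $a$ is picked from the pending set $\{a,c\}$ with probability $1/36$. Let $\sigma=ab$, and measure weights in units of $K/48$.

There are two hypotheses at level 1: $h_1$ with root $g_1$, and $h_2$ with root $g_2$. The children of $h_1$ have weights 24 (continuing $g_1$) and 3 (starting $g_3$). The only child of $h_2$ starts $g_3$ and has weight 2, although $ub(h_2)=1$.

Let $F$ consist of $h_2$ and the children of $h_1$. Then (7) would give $P(g_1\mid\sigma)\ge 27/28$, but the true value is $27/29$. Likewise, (9) would give $P(g_2\mid\sigma)\le 1/28$, but the true value is $2/29$.

### 6.2 Pending Sets

Implementations differ on when goals are decomposed. Decomposing them just after an action, instead of just before the next one, changes nothing in Section 5.

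Decomposition can also be postponed, as with the leftmost trees of [Geib and Goldman, 2009]. A pending element is then a chain of rules, possibly empty, leading from an enabled frontier node to a first action. A hypothesis records only the chains it uses.

To cover this convention, with finite pending sets, let the agent start from its undecomposed roots. At each step it picks a chain $x$ with probability $P(x\mid S)$. It carries the chain out with probability equal to the product of its rule probabilities, and otherwise stops. Let $E_h$ be the event that the agent begins by carrying out the chains of $h$, in order. Then $\Pr_\Gamma(E_h)$ is the product $\ell(h)$ with each pending set enlarged by the chains of the additional roots, so regularity again gives (5). Distinct hypotheses with the same level and roots are distinct sequences of chains, and descendants extend their ancestors. Hence (6) holds, and the rest of Section 5 is unchanged.

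## 7 Conclusion

We have proved the DOPLAR bounds, for geometric goal priors and regular interleaving, from one observation: with the goals fixed, the ways of continuing a hypothesis cannot together be more likely than the hypothesis itself. The product in the original lemma lists the goals that might still be added. Counting each multiset of goals only once caps that product at $1/K$. We have not measured how much search this cap saves in practice.
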